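# An Elementary Proof of the No-Learning Theorem for Bayesian Agents without Recall

Claude

*Autonomous unpublished manuscript*

*Abstract*—Agents who are Bayesian without recall treat the beliefs of their neighbors as fresh evidence in every round. A theorem of Rahimian and Jadbabaie states that in a strongly connected network no such agent learns the truth almost surely, unless the adjacency matrix has spectral radius one. We give a short proof that uses no eigenvectors, moments or limit theorems. Each agent is assigned a threshold, determined by her distance from an agent with at least two neighbors. A finite run of misleading signals lifts the support for a false state above all the thresholds, and no later signals can bring it back below them. On this one event, all agents fail to learn.

## I. INTRODUCTION & BACKGROUND

A piece of news that arrives through two friends is easily mistaken for two pieces of news. When people talk repeatedly the mistake compounds, and what was said early can outweigh everything observed later. DeMarzo, Vayanos and Zwiebel [1] study the neglect of such repetition under the name of persuasion bias.

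The Bayesian without Recall (BWR) model of Rahimian and Jadbabaie [2] exhibits the effect even when new evidence never stops arriving. Its agents apply, in every round, the rule that is rational in the first round. The main result [2, Theorem 1] says that among strongly connected networks only those of spectral radius one, the directed circles, allow anyone to learn. The argument for it also appears in [3].

That a misleading start can be permanent is familiar from informational cascades [4] and from the naive herding of Eyster and Rabin [5]. Dasaratha and He [6] study naive herding on networks whose agents each act once. Closest to [2] is the work of Molavi, Tahbaz-Salehi and Jadbabaie [7] on learning and mislearning under imperfect recall. For log-linear rules that overweight neighbors, they combine a Perron eigenvector with an initial run of misleading signals.¹ When signals arrive only once, the limiting beliefs are determined in [8], [9], again through eigenvector centralities.

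¹ This account of the method in [7] is from memory. Nothing below depends on it.

### A. Motivation & Contributions

The proof in [2, Appendix E] obtains centralities from the Perron–Frobenius theorem and uses them to average the log-belief ratios. It solves a recursion for this average and then appeals to the growing variance of one term. Two further arguments are needed to complete that route.

- Growing variance does not by itself prevent divergence to $-\infty$. The later terms must be controlled, and the exceptional case in the last sentence of that appendix must be excluded.
- If the average fails to diverge, then *some* agent fails to learn. The theorem says that *every* agent fails, and [2] asserts the passage from one agent to the average without proof.

We avoid forming an average. This removes the Perron–Frobenius theorem, the variance argument and the need for both repairs. They are replaced by one inequality between graph distances and by the fact that a circle can be traversed any number of times. The proof covers unequal priors, periodic networks and agents with uninformative signals.

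The misleading initial run is borrowed from the herding literature [4], [5], [7]. Dividing beliefs by priors and counting walks are also known devices; see [9, Section 4]. Our contribution is the explicit system of thresholds, one for each agent, which we have not seen used for this theorem.

### B. Brief Overview & Organization of Paper

Section II gives the model. Section III states the theorem, outlines its proof, and adds a quantitative corollary and an example. Section IV concludes. The entire proof of the theorem is in Appendix A and invokes no cited result. Appendix B proves the corollary.

## II. THE BWR MODEL OF BELIEF EXCHANGE

### A. Signals and Environment

The agents are the vertices $[n]=\{1,\dots,n\}$ of a strongly connected digraph $\mathcal G=([n],\mathcal E)$, in which self-loops are allowed. Agent $i$ hears from her neighbors $\mathcal N(i)=\{j:(j,i)\in\mathcal E\}$, and we take every $\mathcal N(i)$ to be nonempty.² The adjacency matrix $A$ has $[A]_{ij}=1$ for $j\in\mathcal N(i)$ and zeros elsewhere. Its spectral radius is $\rho$.

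A finite set $\Theta$ contains the true state $\theta$ and at least one false state. Agent $i$ has a finite signal space $\mathcal S_i$ and, for each state $\hat\theta$, a probability mass function $\ell_i(\cdot|\hat\theta)$ on it. At times $t=0,1,\dots$ she observes signals $\mathbf s_{i,t}$ with law $\ell_i(\cdot|\theta)$, independently across agents and times.³ Their joint law is $\mathbb P_\theta$. As in [2, Section II-A], log-likelihood ratios are real valued, so the likelihoods are positive.⁴ Random variables are printed in boldface and vectors carry a bar.

² Strong connectivity guarantees this except for a lone agent with no self-loop. By (2) below, her belief depends only on her current signal. Her belief in $\theta$ then takes finitely many values, all less than one, so she does not learn either.

³ In [2, Eq. (9)] the update at time one reuses the signal from time zero. Everything below also holds under that convention, $\mathbf s_{i,1}:=\mathbf s_{i,0}$.

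⁴ Some such assumption is necessary: if every signal names the true state, everyone learns in every network.

### B. Memoryless Belief Updates

Agent $i$ has a prior $\nu_i$ with full support on $\Theta$. Her beliefs are the probability mass functions on $\Theta$ given by

$$\boldsymbol\mu_{i,0}(\hat\theta)\ \propto\ \nu_i(\hat\theta)\,\ell_i(\mathbf s_{i,0}|\hat\theta), \tag{1}$$

$$\boldsymbol\mu_{i,t}(\hat\theta)\ \propto\ \nu_i(\hat\theta)\,\ell_i(\mathbf s_{i,t}|\hat\theta)\prod_{j\in\mathcal N(i)}\frac{\boldsymbol\mu_{j,t-1}(\hat\theta)}{\nu_j(\hat\theta)},\qquad t\ge1. \tag{2}$$

These are equations (1), (9) and (10) of [2]. All beliefs are positive at all times.

## III. ANALYSIS OF LOG-LINEAR LEARNING

### A. Failure of Learning outside Circles

**Definition 1** (Learning). *Agent $i$ learns the truth when $\mathbb P_\theta\{\boldsymbol\mu_{i,t}(\theta)\to1\}=1$.*

**Theorem 1** (No Agent Learns when $\rho\neq1$). *Let $\mathcal G$ be strongly connected with $\rho\ne1$, and let beliefs follow (1) and (2). For each false state $\check\theta$ there is an event of positive probability on which*

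$$\boldsymbol\mu_{i,t}(\theta)\le\frac{\nu_i(\theta)}{\nu_i(\theta)+\nu_i(\check\theta)}<1\qquad\text{for all } i\in[n]\text{ and } t\ge0. \tag{3}$$

*In particular, no agent learns the truth.*

The last assertion is [2, Theorem 1]. The bound (3) also rules out learning in probability.

**Proof outline:** Call the change in an agent's log-odds of $\check\theta$ against $\theta$, measured from her prior, her *score*. Under (2), her new score is the sum of her neighbors' scores plus a signal term of magnitude at most a constant $c$. Since $\rho\ne1$, some agent $h$ has at least two neighbors. Give each agent at distance $d$ from $h$ the threshold $(2n-d)c$.

Suppose that all scores meet their thresholds. An agent other than $h$ can afford to lose $c$, because she hears from someone whose threshold is higher by $c$. Agent $h$ can afford it because she adds up two scores. So the thresholds are met forever. They are reached with positive probability, because repeated misleading signals accumulate at every agent. Appendix A gives the full proof. □

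**Remark 1** (Where circles differ). *The thresholds $z_i$ satisfy $\sum_{j\in\mathcal N(i)}z_j\ge z_i+c$. They form a test vector of the kind used in the Collatz–Wielandt bound [10, Chapter 8], although that bound is not needed here. On a directed circle, summing these inequalities gives $0\ge nc$, so no such thresholds exist when $c>0$.*

**Remark 2** (Priors are not amplified). *The scores do not depend on the priors. This differs from [2, Eq. (14) and Remark 2], where the average prior bias $\beta$ contributes $(1-\rho^{t+1})\beta$ at time $t$. Solving the recursion [2, Eq. (31)] from its stated initial value gives the constant contribution $\beta$, in agreement with our calculation.*

### B. Probability and Speed of Mislearning

If anyone's signals distinguish $\check\theta$ from $\theta$, a longer misleading run makes everyone reject the truth.

**Corollary 1** (Simultaneous Mislearning). *In the setting of Theorem 1, let $\lambda_i(s)=\log\big(\ell_i(s|\check\theta)/\ell_i(s|\theta)\big)$, and suppose that some $\lambda_i$ is not identically zero. Put*

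$$c=\max_{i,s}|\lambda_i(s)|,\quad \delta=\max_{i,s}\lambda_i(s)>0,\quad m=\lceil 4nc/\delta\rceil,\quad p=\prod_{i}\min_s\ell_i(s|\theta).$$

*With probability at least $p^{mn}$, for all $i$ and all $t\ge mn$,*

$$\boldsymbol\mu_{i,t}(\theta)\le\frac{\nu_i(\theta)}{\nu_i(\check\theta)}\exp\left(-nc\left(1+\tfrac1{2n}\right)^{t-mn}\right).$$

**Example 1** (Three Agents on a Line). *Let agent 2 exchange beliefs with agents 1 and 3, so that the network is periodic and $\rho=\sqrt2$. There are two states. Agent 1 receives binary signals that are correct with probability $2/3$, and the other agents' signals are uninformative. In units of $c=\log2$, the thresholds are $(5,6,5)$. If agent 1 receives wrong signals at times $0,\dots,6$, the scores are*

$$(1,0,0),\ (1,1,0),\ (2,1,1),\ (2,3,1),\ (4,3,3),\ (4,7,3),\ (8,7,7).$$

*Scores of at least $(5,6,5)$ are always followed by scores of at least $(5,10,6)$. Hence nobody recovers, even if every later signal is correct.*

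## IV. CONCLUSIONS

The no-learning theorem needs the spectral radius only to supply one agent with two neighbors. Once support for a false state is large enough, her double counting replaces whatever the signals can remove along a shortest path to any other agent. Strong connectivity lets a finite run of misleading signals build up that much support. The only probabilistic fact required is that such a run has positive probability.

## APPENDIX A
## PROOF OF THEOREM 1: NO AGENT LEARNS WHEN $\rho\ne1$

Fix $\check\theta\ne\theta$ and put

$$\mathbf x_{i,t}=\log\frac{\boldsymbol\mu_{i,t}(\check\theta)/\nu_i(\check\theta)}{\boldsymbol\mu_{i,t}(\theta)/\nu_i(\theta)},\qquad \lambda_i(s)=\log\frac{\ell_i(s|\check\theta)}{\ell_i(s|\theta)},\qquad c=\max_{i,s}|\lambda_i(s)|.$$

With $\mathbf x_{i,-1}=0$, equations (1) and (2) give

$$\mathbf x_{i,t}=\lambda_i(\mathbf s_{i,t})+\sum_{j\in\mathcal N(i)}\mathbf x_{j,t-1},\qquad t\ge0. \tag{4}$$

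Since $\boldsymbol\mu_{i,t}(\theta)+\boldsymbol\mu_{i,t}(\check\theta)\le1$, the bound in (3) holds whenever $\mathbf x_{i,t}\ge0$. It therefore suffices to show that, with positive probability, no score $\mathbf x_{i,t}$ is ever negative. Inequalities between vectors are entrywise.

*Step 1: Thresholds that, once met, are met forever.* If every agent had exactly one neighbor, $A$ would be a stochastic matrix and $\rho$ would be one. So some agent $h$ has at least two neighbors. Let $d_i\le n-1$ be the length of a shortest directed path from $h$ to $i$, and set $z_i=(2n-d_i)c\ge(n+1)c$. Then

$$\sum_{j\in\mathcal N(i)}z_j\ \ge\ z_i+c\qquad\text{for all } i. \tag{5}$$

Indeed, for $i\ne h$ the predecessor $j$ of $i$ on a shortest path has $z_j=z_i+c$. For $i=h$ the sum is at least $2(n+1)c=z_h+2c$. By (4) and (5), $\bar{\mathbf x}_{t-1}\ge\bar z$ implies $\bar{\mathbf x}_t\ge\bar z$, whatever the signals are.

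*Step 2: Meeting the thresholds.* Let $s_i^*$ maximize $\lambda_i$, and put $b_i=\lambda_i(s_i^*)$. Both likelihoods sum to one, so $b_i\ge0$, with equality only if $\lambda_i\equiv0$. As long as every agent $i$ keeps receiving $s_i^*$, (4) shows that $\bar{\mathbf x}_t$ equals

$$\bar y_t:=(I+A+\dots+A^t)\,\bar b\ \ge\ 0. \tag{6}$$

There is a $T$ with $\bar y_T\ge\bar z$. If $\bar b=0$, this holds because $c=0$. Otherwise $b_k>0$ for some $k$, and $y_{i,t}$ is at least $b_k$ times the number of walks from $k$ to $i$ of length at most $t$. That number tends to infinity for every $i$: by strong connectivity, a walk can go around a circle through $k$ any number of times before proceeding to $i$.

The event that $\mathbf s_{i,t}=s_i^*$ for all $i$ and all $t\le T$ has positive probability. On it, $\bar{\mathbf x}_t\ge0$ for $t\le T$ by (6), and $\bar{\mathbf x}_t\ge\bar z\ge0$ for $t\ge T$ by Step 1. □

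## APPENDIX B
## PROOF OF COROLLARY 1: SIMULTANEOUS MISLEARNING

Keep the notation of Appendix A, choose $k$ with $b_k=\delta$, and take $T=mn-1$. There is a circle through $k$ of length at most $n$, and a path from $k$ to any $i$ of length at most $n-1$. Hence at least $m$ walks from $k$ to $i$ have length at most $T$, and $y_{i,T}\ge m\delta\ge4nc\ge2z_i$. The signals $s_i^*$ persist through time $T$ with probability at least $p^{mn}$, and on that event $\bar{\mathbf x}_T\ge2\bar z$.

Let $r=1+1/(2n)$. If $\bar{\mathbf x}_{t-1}\ge(1+a)\bar z$ with $a\ge0$, then (4), (5) and $z_i\le2nc$ give

$$\mathbf x_{i,t}\ \ge\ (1+a)(z_i+c)-c\ =\ (1+a)z_i+ac\ \ge\ (1+ra)z_i.$$

Starting from $a=1$, induction yields $\mathbf x_{i,t}\ge r^{t-T}z_i\ge nc\,r^{t-mn}$ for all $t\ge T$. The claim follows from

$$\boldsymbol\mu_{i,t}(\theta)\le\frac{\boldsymbol\mu_{i,t}(\theta)}{\boldsymbol\mu_{i,t}(\check\theta)}=\frac{\nu_i(\theta)}{\nu_i(\check\theta)}\,e^{-\mathbf x_{i,t}}.\qquad\square$$
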